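\documentclass[10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\operatorname{val}}
\newcommand{\unsat}{\operatorname{unsat}}
\newcommand{\Ex}{\mathbb{E}}

\title{The approximation threshold of Maximum Matrix Contraction on matrices without large grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{Maximum Matrix Contraction problem} of Watel and Poirion on binary matrices with no $k\times k$ grid minor. For fixed $k$, and assuming P $\neq$ NP, the best ratio achievable in polynomial time is $k^{1\pm o(1)}$. More precisely, for every $\varepsilon>0$ and every large enough $k$, the ratio $k^{1-\varepsilon}$ is NP-hard, and we give a $131k$-approximation algorithm. An arbitrary maximal solution is a $2^{O(k)}$-approximation, but the LCL heuristic can lose a factor $2^{\Omega(\sqrt{k})}$. Unless NP $\subseteq$ BPP, such a loss is unavoidable when the running time must also be polynomial in $k$.
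\end{abstract}

\section{Introduction}

Two consecutive lines, or two consecutive columns, of a binary matrix may be merged as long as no two ones fall into the same entry. The Maximum Matrix Contraction problem (MMC) asks for the merges that leave the most pairs of ones side by side, horizontally, vertically or diagonally. Watel and Poirion \cite{WP} introduced it and proved it NP-complete. They showed that any maximal solution is a $2\sqrt n$-approximation, $n$ being the number of ones, and that their three heuristics can lose a factor of that order \cite{WPapp}. They asked whether there is a constant-factor approximation, or even an approximation scheme.

\paragraph{Motivation.}
Their guarantee rests on two facts. A maximal solution has a pair of neighbors between any two consecutive lines or columns, and $n$ ones need at least $\sqrt n$ lines or columns. The second fact is wasteful unless the matrix contracts to a very dense one. Call a matrix \emph{$k$-free} if it cannot be cut into $k\times k$ rectangles that all contain a one. This holds, for instance, if it avoids some $k\times k$ permutation pattern. By the Marcus--Tardos theorem \cite{MT}, the argument of \cite{WP} gives a constant ratio on $k$-free matrices for each fixed $k$. We ask how far this constant can be improved.

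\paragraph{Contributions.}
All the following results concern $k$-free matrices.
\begin{itemize}
\item For every $\varepsilon>0$ and every large enough fixed $k$, MMC is NP-hard to approximate within $k^{1-\varepsilon}$ (Theorem~\ref{th:fixed}). This is our main result. In particular, both questions of \cite{WP} have a negative answer unless P = NP.
\item The exponent is optimal: there is a $131k$-approximation algorithm, polynomial for fixed $k$ and doubly exponential in $k^2$ (Theorem~\ref{th:algo}).
\item Every maximal solution has ratio $2^{O(k)}$, and the LCL heuristic of \cite{WP} can have ratio $2^{\Omega(\sqrt k)}$ (Theorem~\ref{th:maximal}).
\item Unless NP $\subseteq$ BPP, no algorithm whose time is also polynomial in $k$ has ratio $2^{o(\sqrt k)}$ (Theorem~\ref{th:uniform}).
\end{itemize}

We know of no earlier inapproximability result for MMC. Berendsohn, Kozma and Opler \cite{BKO} study other optimization problems on pattern-avoiding inputs. Excluded grids are closely related to twin-width, and the closest hardness result is due to Bonnet, Dumas and Duron \cite{BDD}: under the Exponential Time Hypothesis, Independent Set is hard to approximate on graphs of twin-width 4. In our setting a constant ratio exists for each $k$, and the difficulty is to obtain a gap almost as large as $k$ without creating a grid. The dense matrices we use are due to Fox \cite{Fox}. The other tools are credited where they appear.

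Section~\ref{sec:def} fixes the notation. Section~\ref{sec:compl} treats the case where $k$ is part of the input, and Section~\ref{sec:approx} the case where it is fixed. The upper bounds are in Section~\ref{sec:algo}.

\section{Problem definition}
\label{sec:def}

For a binary matrix $X$, we write $|X|$ for its number of ones, and $X(R,C)$ for its number of ones in the lines $R$ and the columns $C$. The next definition is equivalent to that of \cite{WP}.

\begin{definition}
A \emph{contraction} of a binary matrix is a partition of its lines and a partition of its columns into intervals, called \emph{strips}. It is \emph{valid} if each line strip and each column strip share at most one 1. Two ones are \emph{neighbors} if their line strips are equal or consecutive, and so are their column strips. The \emph{density} is the number of pairs of neighbors. A valid contraction is \emph{maximal} if merging any two consecutive strips makes it invalid.
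\end{definition}

\begin{problem}[MMC]
Given a $p\times q$ binary matrix $M$ with $n$ ones, find a valid contraction of maximum density $d^*(M)$.
\end{problem}

Splitting a strip preserves validity, and the density is at most $4n$.

\begin{definition}
A \emph{$k$-grid} (or $k\times k$ grid minor) consists of $k$ disjoint intervals of lines and $k$ disjoint intervals of columns such that each of the $k^2$ \emph{cells} they define contains a 1. A matrix is \emph{$k$-free} if it has no $k$-grid.
\end{definition}

A $k$-free matrix stays $k$-free if we erase ones, delete lines or columns, or replace consecutive lines or columns by their Boolean sum.

\begin{lemma}[{\cite{MT}, \cite[Theorem 13]{Fox}}]
\label{lem:MT}
A $k$-free $a\times b$ matrix has at most $c_k\max(a,b)$ ones, where $c_k=3k2^{8k}$.
\end{lemma}

\begin{lemma}[{after \cite[Theorem 6]{Fox}}]
\label{lem:fox}
Let $N=2^r$ be large enough.
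\begin{enumerate}
\item[(a)] Some $8(r+1)^3$-free $N\times N$ matrix has at least $N^2/4$ ones.
\item[(b)] Some $80(r+1)^2$-free $N\times N$ matrix has at least $N^{1.8}$ ones. One can be sampled in time $N^{O(1)}$, with success probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We recall Fox's construction, since we need to sample from it. Start from the all-ones matrix and erase each product of two dyadic intervals independently with probability $\theta\le1/2$. On average, $(1-\theta)^{(r+1)^2}N^2$ ones remain.

Let $\ell=4(r+1)/\theta$. In an $\ell$-grid, replace each interval by the smallest dyadic interval containing it. Disjoint intervals give distinct dyadic intervals, so we obtain $\ell^2$ products none of which was erased. Hence an $\ell$-grid exists with probability at most $(2N)^{2\ell}e^{-\theta\ell^2}\le N^{-2\ell}$.

For (a), take $\theta=1/(2(r+1)^2)$, so that the mean is at least $N^2/2$. For (b), take $\theta=1/(20(r+1))$. As $1-\theta\ge4^{-\theta}$, the mean is at least $2N^{1.8}$. A sample thus has $N^{1.8}$ ones or more with probability at least $N^{-0.2}$, and we keep the best of $N$ samples. \qed
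\end{proof}

\section{Complexity}
\label{sec:compl}

All our lower bounds use one construction. Let $A$ (the rewards) and $B$ (the conflicts) be $N\times N$ binary matrices with no common 1, and let
\[
\val(A,B)=\max\{A(R,C) : B(R,C)=0\}.
\]
The matrix $M(A,B)$ has lines and columns $0,\dots,4N$. Line 0 and column 0 have a 1 at each position not congruent to 2 modulo 4. The $i$-th \emph{group} of lines, or of columns, is $\{4i-3,\dots,4i\}$. The block where line group $i$ meets column group $j$ is
\[
\begin{pmatrix}1&0&0&0\\0&0&0&0\\0&0&1&0\\0&0&0&0\end{pmatrix}\text{ if }A_{ij}=1,
\qquad
\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&0&0\\0&0&0&0\end{pmatrix}\text{ if }B_{ij}=1,
\]
and zero otherwise. The first block is the vertex gadget of \cite{WP}. A group is \emph{active} in a contraction if its second element shares a strip with its first or its third.

\begin{lemma}
\label{lem:gadget}
Let $M=M(A,B)$.
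\begin{enumerate}
\item[(a)] If $R$ and $C$ are the active groups of a valid contraction, then $B(R,C)=0$ and the density is at most $A(R,C)+32|B|+56N$.
\item[(b)] $d^*(M)\ge\val(A,B)$.
\item[(c)] If $A+B$ is $k$-free, then $M$ is $4k$-free.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If both groups of a conflict block are active, two of its ones collide. Thus $B(R,C)=0$. Line 0 and column 0 force every line and column of index $4i$ to be a strip by itself, so ones of different blocks are never neighbors. The two ones of a reward block are neighbors only if both its groups are active. The $4|B|+6N+1$ other ones have at most 8 neighbors each.

(b) Given $R,C$ with $B(R,C)=0$, merge the first two lines of each group of $R$ and the first two columns of each group of $C$. A conflict block is contracted in at most one direction, which causes no collision. Each reward block of $R\times C$ gives a pair of neighbors.

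(c) In a $4k$-grid of $M$, keep the intervals of rank $4,8,\dots,4k$ in each direction. They avoid index 0, and no two of them meet the same group. They give a $k$-grid of $A+B$. \qed
\end{proof}

\begin{theorem}
\label{th:uniform}
There is $\gamma>0$ with the following property. Suppose that an algorithm, given $k$ and a $k$-free matrix, approximates MMC within $2^{\gamma\sqrt k}$ for all large $k$. If its time is $(kpq)^{O(1)}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If its time is $2^{2^{o(\sqrt k)}}(pq)^{O(1)}$, then SAT instances of size $s$ can be solved in randomized time $2^{s^{o(1)}}$.
\end{theorem}
\begin{proof}
Let $G$ be a graph with $m$ vertices and independence number $\alpha$. Let $N$ be the least power of two with $N\ge m^{20}$, and sample $F$ by Lemma~\ref{lem:fox}(b). Label each line and each column of $F$ by an independent uniform vertex. Let $A$ consist of the ones of $F$ whose two labels are equal, and $B^0$ of those whose labels are adjacent. Let $B$ keep each 1 of $B^0$ independently with probability $N^{-1/2}$. By Chernoff's bound and a union bound over the $4^N$ pairs $(R,C)$, with probability $1-o(1)$,
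\begin{equation}
\label{eq:sparse}
|B|\le2N^{3/2},\qquad\text{and}\qquad B(R,C)=0\ \Rightarrow\ B^0(R,C)\le2N^{3/2}.
\end{equation}

We next show that the lines with a given label are a faithful sample of all lines, in the spirit of \cite{AVKK}. Let $\xi^v_i\in\{0,1\}$ indicate that line $i$ has label $v$. With $z^+=\max(z,0)$, set
\[
Z_v=\sup_{y\in[-1,1]^N}\Big|\sum_i\big(\xi_i^v-\tfrac1m\big)(Fy)_i^+\Big|.
\]
Symmetrization with random signs $\sigma_i$ costs a factor 2, and so does removing the 1-Lipschitz map $z\mapsto z^+$ \cite[Lemma 6.3, Theorem 4.12]{LT}. Hence
\[
\Ex Z_v\le4\,\Ex\sup_y\Big|\sum_i\sigma_i\xi_i^v(Fy)_i\Big|=4\sum_j\Ex\Big|\sum_i\sigma_i\xi^v_iF_{ij}\Big|\le4N^{3/2}.
\]
Define $Z'_v$ likewise for the columns. With probability at least $1-8/m$, the sum $Z=\sum_v(Z_v+Z'_v)$ is at most $m^2N^{3/2}$.

For sets of lines $R_v$ and sets of columns $C_v$, one of each per vertex, let
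\[
\Phi=\sum_vF(R_v,C_v)-\sum_v\sum_{w\sim v}F(R_v,C_w).
\]
Let $\Phi_0$ be its maximum. Let $\Phi_1$ be the maximum when $C_v$ may only contain columns labeled $v$, and $\Phi_2$ the maximum when the $R_v$ are restricted in the same way too. A 1 of $F$ at $(i,j)$ contributes at most $|S|$ minus the number of edges inside $S$, where $S=\{v:i\in R_v,\ j\in C_v\}$. Therefore $\Phi_0\le\alpha|F|$.

Fix restricted sets $C_v$. They are disjoint, so $y_v=1_{C_v}-\sum_{w\sim v}1_{C_w}$ lies in $[-1,1]^N$. The best restricted $R_v$ give $\sum_{v,i}\xi_i^v(Fy_v)_i^+$, and the best unrestricted ones give $\sum_{v,i}(Fy_v)_i^+$. Thus $\Phi_2\le\Phi_1/m+\sum_vZ_v$. The same argument on the columns, now with vectors in $[-m,m]^N$, gives $\Phi_1\le\Phi_0/m+m\sum_vZ'_v$. With \eqref{eq:sparse},
\[
\val(A,B)\le\Phi_2+2N^{3/2}\le\alpha|F|/m^2+Z+2N^{3/2}.
\]
Conversely, at least $|F|/m^2-Z_v-Z'_v$ ones of $F$ have both labels equal to $v$. Taking all lines and columns labeled in a maximum independent set gives $\val(A,B)\ge\alpha|F|/m^2-Z$.

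As $|F|\ge N^{1.8}$ and $N^{0.3}\ge m^6$, Lemma~\ref{lem:gadget} yields, with probability $1-o(1)$,
\[
d^*(M(A,B))=(1+o(1))\,\alpha|F|/m^2.
\]
This matrix is $k$-free for $k=320(1+\log_2N)^2$, so $2^{\gamma\sqrt k}\le m^{1/3}$ for a small absolute $\gamma$. Both claims follow, since estimating $\alpha$ within $m^{1/2}$ is NP-hard \cite{Zuck}. \qed
\end{proof}

\section{Approximability}
\label{sec:approx}

The previous reduction lets $k$ grow with the instance. We now fix $k$.

\begin{theorem}
\label{th:fixed}
For every $\varepsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate MMC within $k^{1-\varepsilon}$ on $k$-free matrices.
\end{theorem}

We build the conflicts from automorphisms of a rooted tree. A union of $P$ such permutations only has grids of size $O(P)$, and composing them costs nothing, since they form a group. We must then carry out a whole PCP construction inside this group, and end with a gap close to $P$.

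\subsection{Triangular permutations}

Let $\Gamma=\{0,1\}^b$, where $b$ is an absolute constant fixed in Lemma~\ref{lem:pcp}. Words of $\Gamma^L$ are ordered lexicographically, and $+$ on words is bitwise addition. A permutation $g$ of $\Gamma^L$ is \emph{triangular} if, for every $i$, the first $i$ letters of $g(x)$ depend only on the first $i$ letters of $x$. We use the following immediate facts.
\begin{itemize}
\item Triangular permutations are closed under products and inverses.
\item A permutation that is triangular on bits is triangular over $\Gamma$.
\item Every permutation of $\Gamma^1$ is triangular.
\item If $\pi$ and all the $g_y$ are triangular, so is $(y,x)\mapsto(\pi(y),g_y(x))$.
\end{itemize}
Graphs generated by such permutations are iterated lifts, whose twin-width was bounded in \cite{TW2}. We need a bound on grids that is linear in the number of permutations.

\begin{lemma}
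\label{lem:union}
Let $A$ and $B$ be indexed by $\Gamma^L$, $L\ge1$, with no common 1. If $A$ is $\ell$-free and the ones of $B$ are covered by $P\ge1$ triangular permutation matrices, then $A+B$ is $k$-free for all $k>16|\Gamma|P\ell^2$.
\end{lemma}
\begin{proof}
Suppose that $A+B$ has a $k$-grid, and extend its intervals to partitions. We claim that a triangular permutation $g$ meets at most $16|\Gamma|k$ cells.

View $g$ as an automorphism of the tree of prefixes. For each boundary between line intervals, mark the lowest common ancestor of the two words next to it. For each column boundary, mark the preimage of that ancestor under $g$. Mark the root, and close the marked set under lowest common ancestors. At most $4k$ nodes are marked.

Let $\nu$ be a child of a marked node. If its subtree contains marked nodes, there is a unique highest one, $\nu'$. The \emph{region} of $\nu$ is the set of leaves below $\nu$ and, if $\nu'$ exists, not below $\nu'$. There are at most $4k|\Gamma|$ regions, and they cover all leaves. If $\nu'$ exists, split the region into four parts, according to whether $x$ precedes the subtree of $\nu'$ and whether $g(x)$ precedes that of $g(\nu')$. A boundary separating two leaves of one part would mark a node in the subtree of $\nu$ outside that of $\nu'$. So each part lies in one cell, which proves the claim.

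Less than a fraction $1/\ell^2$ of the cells thus meet $B$. Choose $\ell$ line intervals and $\ell$ column intervals at random. With positive probability none of their cells meets $B$, and they form an $\ell$-grid of $A$, a contradiction. \qed
\end{proof}

The \emph{operator} $Q$ of a list of permutations is given by $(Qf)(x)=\Ex_gf(g(x))$. Its \emph{expansion} is its $L^2$ operator norm on functions of mean zero. The next lemma is the zig-zag construction \cite{RVW}, which was applied to tree automorphisms in \cite{RSW}.

\begin{lemma}
\label{lem:expander}
There is a power of two $D_0$ such that, for every $L$, one can build in time $2^{O(L)}$ a list of $D_0$ permutations of $\{0,1\}^L$, triangular on bits, whose operator is positive semidefinite with expansion at most $1/2$. The list contains the identity and is closed under inverses.
\end{lemma}
\begin{proof}
Fix a large power of two $S$, let $2^a=S^4$, and fix a list $H$ of $S$ translations of $\{0,1\}^a$ with expansion at most $1/20$. A random list works, by Hoeffding's inequality applied to each character.

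Suppose we have $S^2$ triangular permutations of $\{0,1\}^L$ with expansion at most $1/5$, which is trivial for $L=0$. Index their $S^4$ pairwise products as $g_y$, $y\in\{0,1\}^a$. The $S^2$ maps
\[
(y,x)\mapsto(y+h+h',\,g_{y+h}(x)),\qquad h,h'\in H,
\]
are triangular. If $h$ and $h'$ ranged over all of $\{0,1\}^a$, the expansion would be at most $1/25$. Restricting each of them to $H$ changes the operator by at most $1/20$, so the expansion is again at most $1/5$. For lengths not divisible by $a$, use the action on prefixes. Finally, output all the products $g^{-1}g'$, whose operator is $QQ^*$. \qed
\end{proof}

Spectral bounds need about $\eta^{-2}$ permutations to connect any two sets of measure $\eta$, and would only give the ratio $k^{1/2-\varepsilon}$. On short words we can do better.

\begin{lemma}
\label{lem:disperser}
For $0<\eta<1$ and $h\ge1$, there are $\Delta=\lceil128h^3/\eta\rceil$ permutations of $\{0,1\}^h$, triangular on bits, such that for any two sets $R,C$ of measure at least $\eta$, one of them maps an element of $R$ into $C$.
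\end{lemma}
\begin{proof}
We build the permutations bit by bit. On words of length $j$, we maintain
\[
\Ex_{\pi,x}\,f(x)f'(\pi(x))\ge(1-\tfrac1{2h})^j\eta^2
\]
for all $f,f':\{0,1\}^j\to[0,1]$ of mean $\eta$. This is trivial for $j=0$. For $j=h$, it gives the lemma when applied to multiples of $1_R$ and $1_C$.

Extend each $\pi$ by $(x,z)\mapsto(\pi(x),z+\zeta_{\pi,x})$, with independent random bits $\zeta_{\pi,x}$. Let $m=2^{j+1}\le2^h$ and $\kappa=\min(1,\eta m)$. By bilinearity, it suffices to consider extreme points $f,f'$. Such a function has $\lfloor\eta m\rfloor$ values equal to 1 and at most one fractional value. So it is bounded by $\kappa$, and there are at most $2^{2h\lceil\eta m\rceil}$ pairs to consider.

For one pair, $\sum_{\pi,x}\sum_zf(x,z)f'(\pi(x),z+\zeta_{\pi,x})$ is a sum of independent terms, indexed by $(\pi,x)$, in $[0,2\kappa^2]$. Apply the induction hypothesis to the averages of $f$ and $f'$ over the last bit. It shows that the mean of this sum is at least $\Delta m(1-\frac1{2h})^j\eta^2\ge\Delta m\eta^2/2$. By Chernoff's bound, the sum falls below $1-\frac1{2h}$ times its mean with probability at most
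\[
\exp\Big(-\frac{\Delta m\eta^2}{32h^2\kappa^2}\Big)\le e^{-2h\lceil\eta m\rceil},
\]
where we used $m\eta^2/\kappa^2\ge\eta\lceil\eta m\rceil/2$. Some choice of the bits therefore works for all pairs. \qed
\end{proof}

\subsection{Independent sets on triangular graphs}

A \emph{system} of degree $D$ and alphabet $\Sigma$ consists of triangular permutations $g_1,\dots,g_D$ of $\Gamma^L$ and, for each $i$ and $x$, a constraint $R_{i,x}\subseteq\Sigma^2$ on the values given to $x$ and $g_i(x)$. We write $\unsat$ for the least fraction of constraints violated by an assignment.

We check that Dinur's proof of the PCP theorem can be run on systems. It is essential that all constraints receive the same gadget, a requirement also met in \cite{FJ}. We use two results of \cite{Dinur}.

\smallskip\noindent\emph{Powering.} Consider a regular constraint graph with a loop at each vertex, whose degree, alphabet and expansion bound (less than 1) are fixed. Its $t$-th power has the same vertices, one constraint between the ends of each walk of length $t$, and an alphabet depending only on $t$ and the fixed data. Satisfiability is preserved, and $\unsat$ becomes at least $\beta\sqrt t\min(\unsat,1/t)$, where $\beta>0$ depends only on the fixed data.

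\smallskip\noindent\emph{Assignment testers.} There are absolute constants $q_0$ and $\rho>0$ such that every nonempty set $\mathcal L$ of bit strings of equal length has a list of tests as follows. Each test reads $q_0$ bits of a string $y$ and of an auxiliary string. If $y\in\mathcal L$, some auxiliary string passes all tests. If $y$ is at relative distance $\delta$ from $\mathcal L$, every auxiliary string fails at least a fraction $\rho\delta$ of them.

\begin{lemma}
\label{lem:pcp}
There are constants $b,D,\Sigma$ and $\delta>0$ for which it is NP-hard to distinguish satisfiable systems from systems with $\unsat\ge\delta$.
\end{lemma}
\begin{proof}
Let $D_1$ be such that every finite set has $D_1$ permutations for which each subset $S$ of at most half the elements is left by at least $|S|$ arcs. Such expanders are standard. Set $D=D_1+1$.

For every $b$, satisfiability of systems of degree $D$ is NP-hard over a fixed alphabet $\Sigma$. Indeed, take a Cook--Levin tableau whose side is a power of $2^b$. Let each position hold a window of the tableau, with constraints between adjacent positions. If coordinates are written least significant bit first, the two cyclic shifts are triangular. Unused constraints are trivial. We may assume $|\Sigma|\ge2^{q_0}$, since a letter can be duplicated.

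We now describe one round of amplification. Its three steps preserve satisfiability.

\emph{Step 1.} Add the inverses of the $g_i$, with the transposed constraints, and the list of Lemma~\ref{lem:expander}, with trivial constraints. Then apply powering. A walk is a start $x$ and a sequence $w$ of $t$ permutations, and it ends at $g_w(x)$ with $g_w$ triangular. We obtain a system with constraints $R_{w,x}$ over an alphabet $\Lambda$. Its $\unsat$ is at least $\beta'\sqrt t\min(\unsat,1/t)$, where $\beta'$ depends only on $D$ and $\Sigma$.

\emph{Step 2.} Let $E$ encode the elements of $\Lambda$ and the subsets of $\Lambda^2$ by a binary code of relative distance at least $1/2$. Take the tests for the single set
\[
\mathcal L=\{E(a)E(a')E(R) : R\subseteq\Lambda^2,\ (a,a')\in R\}.
\]
Give each $x$ a table $T_x$ of Boolean variables, and each $(w,x)$ an auxiliary string. Run all tests on $T_x\,T_{g_w(x)}\,E(R_{w,x})$. The third part is a constant built into the predicates: a query to it is replaced by an ignored query to the first bit of $T_x$.

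Decode each $T_x$ to a letter of $\Lambda$ with nearest codeword. If $R_{w,x}$ is then violated, the tested string is at relative distance at least $1/12$ from $\mathcal L$. This step thus multiplies $\unsat$ by at least $\rho/12$.

The variables now form a set $U\times\Gamma^L$ and the tests a set $\Theta\times\Gamma^L$, where $U$ and $\Theta$ depend only on $D$, $\Sigma$ and $t$. The $i$-th query of test $(\tau,x)$ has the form $(u(\tau,i),h_{\tau,i}(x))$, with $h_{\tau,i}$ triangular.

\emph{Step 3.} Create a variable $(\tau,i,x)$ for each query. Its value is a list of $q_0$ answers to test $(\tau,x)$. A first permutation shifts $i$ cyclically, and its constraints require equal lists that pass the test.

Next, put an expander with $D_1$ permutations on each set $\{(\tau,i):u(\tau,i)=u\}$. Each permutation $(\tau,i)\mapsto(\tau',i')$ obtained in this way is extended by
\[
(\tau,i,x)\mapsto\big(\tau',i',h_{\tau',i'}^{-1}h_{\tau,i}(x)\big).
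\]
It joins two queries to the same Boolean variable, and its constraints require that they get the same answer.

Give each Boolean variable its majority answer. A failed test has a violated cyclic constraint or a minority answer. By expansion, minority answers are no more numerous than violated expander constraints. So there are at least as many violated constraints as failed tests.

Set $b=\lceil\log_2(q_0|\Theta|)\rceil$ and view $(\tau,i)$ as one letter of $\Gamma$. Words starting with an unused letter are fixed by all permutations and get trivial constraints. We obtain a system of degree $D$ and alphabet $\Sigma$ on $\Gamma^{L+1}$, and this step divides $\unsat$ by at most $2q_0D$.

None of the losses depends on $t$ or $b$. We may therefore choose first $t$, then $b$, so that a round brings $\unsat$ to at least $2\min(\unsat,1/t)$. A round multiplies the size by $|\Gamma|$. Logarithmically many rounds prove the lemma with $\delta=1/t$. \qed
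\end{proof}

\begin{lemma}
\label{lem:graph}
For every integer $K\ge1$, there are constants $0<\mu\le1/2$ and $W$ such that the following is NP-hard. We are given a simple graph $G$ on a set $V\subseteq\Gamma^L$, and $W$ triangular permutations such that each neighbor of a vertex $v$ is $e(v)$ for one of these permutations $e$. We must distinguish $\alpha(G)\ge\mu|\Gamma^L|$ from $\alpha(G)\le\frac12\mu^K|\Gamma^L|$.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{lem:pcp}, and restrict the constraints on loops to pairs $(a,a)$. If some constraint is empty, output $V=\emptyset$. Otherwise, form the usual projection game in which a constraint, labeled by a satisfying pair, is compared with one of its two variables. By duplicating labels, all constraints have the same label set. The value of the game is 1 or at most $1-\delta/2$.

By Raz's theorem \cite{Raz}, a constant number $\nu$ of parallel repetitions lowers the second value to any given $\omega>0$. A tuple of variables is a word $u\in\Gamma^{\nu L}$. It has constantly many neighbors, and the $j$-th one is $(\iota_j,f_j(u))$, where $\iota_j$ is a fixed tuple of indices and $f_j$ is triangular.

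We apply the test of Samorodnitsky and Trevisan \cite{ST}, with an integer $s$ and a dyadic noise rate $0<\tau\le1/(2s^2)$. For each vertex $v$ of the game, the proof contains an odd $\pm1$-valued table $P_v$, indexed by the $\pm1$-valued functions on the labels of $v$. Pick $u$ and $s$ independent neighbors $v_j$, with projections $\pi_j$. Pick uniform functions $\varphi_i$ on the labels of $u$ and $\psi_j$ on those of $v_j$, and functions $\chi_{ij}$ whose values are independently $-1$ with probability $\tau$. Accept if
\[
P_u(\varphi_i)\,P_{v_j}(\psi_j)\,P_{v_j}\big((\varphi_i\circ\pi_j)\psi_j\chi_{ij}\big)=1\qquad\text{for all }i,j\le s.
\]
If the game is satisfiable, the tables that evaluate at the correct labels pass with probability at least $1/2$.

We recall the soundness argument of \cite{HW}. The acceptance probability is the average, over the $2^{s^2}$ sets of pairs $(i,j)$, of the expected product of the corresponding left-hand sides. Consider a set containing, say, $(1,1)$. For each $u$, fix all choices except $v_1,\varphi_1,\psi_1,\chi_{11}$ so as to maximize the conditional expectation. The product becomes $X_u(\varphi_1)Y(\psi_1)P_{v_1}((\varphi_1\circ\pi_1)\psi_1\chi_{11})$, where $X_u$ and $Y$ are $\pm1$-valued and $X_u$ does not depend on $v_1$. By Fourier expansion and Cauchy--Schwarz, the square of its expectation given $u,v_1$ is at most
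\[
\sum_S\widehat{X_u}(\pi_1^\oplus S)^2\,\widehat{P_{v_1}}(S)^2(1-2\tau)^{2|S|},
\]
where $\pi_1^\oplus S$ is the set of labels with an odd number of preimages in $S$. Only sets of odd size contribute, and $(1-2\tau)^{2|S|}\le1/(4\tau|S|)$. Let each player draw a set according to the squared Fourier coefficients of $X_u$ or $P_v$, and answer a random element of it. This strategy shows that the sum above has average at most $\omega/(4\tau)$. The test thus accepts with probability at most $2^{-s^2}+\sqrt{\omega/(4\tau)}$, which is at most $2^{1-s^2}$ for small $\omega$.

We finally take the graph of \cite{FGLSS}. The random choices other than $u$ are uniform in a set $\Omega$ of constant size, and an accepting view is determined by the $2s$ bits $P_u(\varphi_i)$, $P_{v_j}(\psi_j)$. Embed $\Omega\times\{\pm1\}^{2s}$ in the smallest possible $\Gamma^a$. The vertices are the words $(y,u)$ describing self-consistent accepting views, and two views are adjacent if they contradict each other. Then $\alpha(G)/|\Gamma^{a+\nu L}|$ is $|\Omega|/|\Gamma^a|$ times the best acceptance probability. It is at least $\mu=4^{-s}/(2|\Gamma|)$ in the first case. In the second it is at most $2^{1-s^2}$, hence at most $\mu^K/2$ for large $s$.

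Adjacent views read a common table. So the edges are covered by the constantly many triangular permutations $(y,u)\mapsto(y+z,f_{j'}^{-1}f_j(u))$, $z\in\Gamma^a$. \qed
\end{proof}

\subsection{The reduction}

We amplify the gap with expander walks \cite{AFWZ} and thin out the conflicts with dispersers, as Trevisan \cite{Trev} does for bounded-degree graphs. Each walk is rewarded by one of Fox's matrices. These outweigh the pairs that the conflict blocks create, while adding almost nothing to the size of the grids.

\begin{proof}[of Theorem~\ref{th:fixed}]
Fix an integer $K>1/\varepsilon$ and take $G,V,\mu,W$ from Lemma~\ref{lem:graph}. Take all products of a suitable constant length in the list of Lemma~\ref{lem:expander}. We get a list of triangular permutations of $\Gamma^L$, indexed by some $\Gamma^a$, whose operator $Q$ is positive semidefinite with expansion at most $\mu^K/2$.

Let $t$ be a large integer and $\eta=\mu^{Kt}$. Below, implicit constants depend on $K$ but not on $t$. A pair $(w,x)\in\Gamma^{at}\times\Gamma^L$ describes a walk $x_0=x,x_1,\dots,x_t$, where $x_i=g_{w,i}(x)$ and $g_{w,i}$ is triangular. Let $T=|\Gamma|^{a'}$ be the least power of $|\Gamma|$ with $T\ge\eta^{-3}$. Let $F$ be a $T\times T$ matrix from Lemma~\ref{lem:fox}(a). It is $\ell$-free with $\ell=O(t^3)$. Apply Lemma~\ref{lem:disperser} to the words $(w,j)\in\Gamma^{at}\times\Gamma^{a'}$, which gives $\Delta=O(t^3/\eta)$ permutations $\pi$. For fixed $t$, both $F$ and these permutations have constant size, so the reduction is deterministic and polynomial.

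\emph{The instance.} The lines and columns of $A$ and $B$ are the $N$ words $(w,x,j)$. The matrix $A$ is block diagonal. Its block $(w,x)$ is $F$ if the walk stays in $V$, and zero otherwise. For each $i\in\{0,\dots,t\}$, each $\pi$ and each of the $W$ permutations $e$, consider the map
\[
(w,x,j)\mapsto(w',x',j'),\qquad(w',j')=\pi(w,j),\qquad x'=g_{w',i}^{-1}\,e\,g_{w,i}(x).
\]
It is a triangular permutation, because $w'$ depends only on $w$. It satisfies $x'_i=e(x_i)$. Put a 1 in $B$ at line $(w,x,j)$ and column $(w',x',j')$ whenever $x_i$ and $x'_i$ are adjacent in $G$. The two walks then differ, so $A$ and $B$ have no common 1. Let $M=M(A,B)$.

\emph{Grids.} The matrix $A$ is $(\ell+2)$-free. Indeed, in any grid of size at least 2, a 1 of the top right cell and a 1 of the bottom left cell must lie in the same diagonal block, which then contains all the inner intervals. The matrix $B$ is covered by $P=(t+1)\Delta W=O(t^4/\eta)$ triangular permutations. By Lemmas~\ref{lem:union} and~\ref{lem:gadget}(c), $M$ is $k_t$-free for $k_t=\lceil c\,t^{10}/\eta\rceil$, where $c$ depends only on $K$.

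\emph{Completeness.} Let $S$ be an independent set of measure $\sigma\ge\mu$ in $\Gamma^L$, and let $\Pi$ be multiplication by $1_S$. As $\Pi Q\Pi$ is positive semidefinite, Jensen's inequality bounds the fraction of walks that stay in $S$:
\[
\langle1_S,(\Pi Q\Pi)^t1_S\rangle\ge\sigma\big(\langle1_S,Q1_S\rangle/\sigma\big)^t\ge\sigma^{t+1}.
\]
Let $R=C$ be the set of words whose walk stays in $S$. Then $B(R,C)=0$, so $d^*(M)\ge\mu^{t+1}NT/4$.

\emph{Soundness.} Suppose $\alpha(G)\le\frac12\mu^K|\Gamma^L|$, and let $B(R,C)=0$. The \emph{cloud} $(i,v)$ is the set of words with $x_i=v$. It contains exactly one word for each $(w,j)$. Let $S_i$ be the set of $v\in V$ such that $R$ and $C$ each contain at least a fraction $\eta$ of the cloud $(i,v)$. If $v$ and $e(v)$ were adjacent and both in $S_i$, Lemma~\ref{lem:disperser} would give a 1 of $B$ in $R\times C$. So $S_i$ is independent, and its measure is at most $\mu^K/2$.

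Let $\Pi_i$ be multiplication by $1_{S_i}$. Since $Q$ is within $\mu^K/2$ of the averaging operator, $\|\Pi_iQ\Pi_{i+1}\|\le\mu^K$. Hence at most a fraction $\mu^{Kt}=\eta$ of the walks satisfy $x_i\in S_i$ for all $i$. Their blocks contain at most $\eta NT$ ones.

Every other 1 of $A$ has its line and its column in a common cloud $(i,v)$ with $v\in V\setminus S_i$. One of $R$ and $C$ contains less than a fraction $\eta$ of that cloud, and each line or column of $A$ has at most $T$ ones. For each $i$, these clouds thus contribute at most $\eta NT$ to $A(R,C)$. By Lemma~\ref{lem:gadget}(a),
\[
d^*(M)\le(t+2)\eta NT+32PN+56N\le(t+3)\eta NT
\]
for large $t$, because $\eta T\ge\eta^{-2}$.

\emph{The gap.} The ratio between the two cases is at least
\[
\frac{\mu^{t+1}}{4(t+3)\eta}=\Omega\big(\eta^{-(1-1/K)}/t\big).
\]
Given $k$, take the largest $t$ with $k_t\le k$. Then $M$ is $k$-free and $k=O(t^{10}/\eta)$. Since $1/\eta$ is exponential in $t$ and $1/K<\varepsilon$, the ratio exceeds $k^{1-\varepsilon}$ for all large $k$. \qed
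\end{proof}

\section{Polynomial algorithms}
\label{sec:algo}

We assume $n\ge2$ in this section.

\subsection{Maximal solutions and the LCL heuristic}

The LCL heuristic of \cite{WP} merges lines as long as possible, then columns. It also tries the opposite order and keeps the better result.

\begin{theorem}
\label{th:maximal}
A maximal contraction of a $k$-free matrix has density at least $n/(2c_k)$, and is therefore an $8c_k$-approximation. For every large $k$, there is a $k$-free matrix on which LCL has ratio $2^{\Omega(\sqrt k)}$.
\end{theorem}
\begin{proof}
Let $m\ge2$ be the larger dimension of the contracted matrix. By Lemma~\ref{lem:MT}, $m\ge n/c_k$. As observed in \cite{WP}, two consecutive strips that cannot be merged contain a pair of neighbors, one in each. So the density is at least $m-1\ge m/2$.

For the example, take an $\ell$-free $N\times N$ matrix $F$ from Lemma~\ref{lem:fox}(b), with $\ell=O(\log^2N)$. Let $A=\left(\begin{smallmatrix}0&F\\0&0\end{smallmatrix}\right)$ and let $B$ be the identity. A $2\ell$-grid of $A+B$ would give an $\ell$-grid in one of its four quarters, so $M(A,B)$ is $8\ell$-free. Choosing the first $N$ lines and the last $N$ columns shows that $d^*\ge N^{1.8}$.

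While no columns are merged, any inactive line group can be activated. Starting with the lines, LCL thus activates all line groups. As $B$ is the identity, no column group can then be active, and the density is $O(N)$ by Lemma~\ref{lem:gadget}(a). The other order is symmetric. Taking the largest $N$ with $8\ell\le k$ gives the ratio $\Omega(N^{0.8})=2^{\Omega(\sqrt k)}$. \qed
\end{proof}

\subsection{The band algorithm}

\begin{theorem}
\label{th:algo}
On $k$-free matrices, MMC has a deterministic $131k$-approximation algorithm running in time $2^{2^{O(k^2)}}(pq)^{O(1)}$.
\end{theorem}

A typical line of a $k$-free matrix may contain $2^{\Omega(\sqrt k)}$ ones. However, if the columns are grouped into wide bands, few lines meet $k$ bands. This follows from the pigeonhole argument of \cite{MT}.

\begin{lemma}
\label{lem:heavy}
Let $c'_k=k\binom{c_k}{k}$. A $k$-free matrix with $m$ columns has fewer than $c'_km$ lines containing $k$ ones or more.
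\end{lemma}
\begin{proof}
Otherwise, keep $c'_km$ such lines and split them into $m$ consecutive groups of size $c'_k$. By Lemma~\ref{lem:MT} applied to the Boolean sums of the groups, some group has all its ones in at most $c_k$ columns. Then $k$ of its lines have ones in the same $k$ columns, which is a $k$-grid. \qed
\end{proof}

Deleting empty lines and columns does not change $d^*$, so assume $p,q\le n$. Let $\lambda=96c_k^2c'_k=2^{O(k^2)}$. Cut the lines and the columns into \emph{bands} of $\lambda$ consecutive elements, the last one possibly shorter. The \emph{span} of a pair of ones is the smallest interval of lines containing both. The pair is \emph{line-light} if all the ones of $M$ in its span lie in at most $2k$ column bands. \emph{Column-light} pairs are defined symmetrically.

\begin{lemma}
\label{lem:light}
In an optimal contraction, at least $d^*/2$ pairs of neighbors are line-light or column-light.
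\end{lemma}
\begin{proof}
This is clear if $n\le\lambda$. Otherwise there are at most $2n/\lambda$ bands in each direction. Call a strip \emph{heavy} if it has ones in at least $k$ bands of the other direction. By Lemma~\ref{lem:heavy}, applied to the matrix of strips against bands, each direction has at most $H=2c'_kn/\lambda$ heavy strips.

A pair of neighbors that is light in neither sense uses a heavy line strip and a heavy column strip. It lies in the submatrix of the contracted matrix formed by the heavy strips and the strips next to them. By Lemma~\ref{lem:MT}, this submatrix has at most $3c_kH$ ones. So there are at most $12c_kH=n/(4c_k)$ such pairs, which is at most $d^*/2$ by Theorem~\ref{th:maximal}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:algo}]
We run the algorithm below on $M$ and on its transpose and keep the better result. We may thus assume that an optimal contraction has at least $d^*/4$ line-light pairs of neighbors.

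\emph{Pieces.} A \emph{piece} is an interval $X$ of columns, partitioned into strips none of which has two ones in the same line, such that
\begin{itemize}
\item either $X$ is a band,
\item or $X$ has at most two strips and contains the first column of some band.
\end{itemize}
There are $O(2^\lambda q+q^3)$ pieces. Consider the valid contractions of $M$ whose column strips are those of $X$, all other columns being left alone. The \emph{value} of $X$ is the largest number of line-light pairs of neighbors inside $X$ in such a contraction. Let $\mathcal P_X$ be a line partition achieving it. With the columns fixed, validity is a condition on each line strip, and the objective is a sum over single and consecutive line strips. So $\mathcal P_X$ is found in polynomial time by dynamic programming.

A second dynamic program finds a family $\mathcal X$ of disjoint pieces of maximum total value. This value is at least $d^*/12$. To see it, consider three families. The first consists of all bands, partitioned as in the optimum. The other two are the two ways of grouping the optimal column strips into consecutive pairs, with single strips at the ends if needed, keeping only the groups that contain the first column of a band. The optimal line partition is valid for each of these pieces. A line-light pair of the optimum is counted by the first family if it lies in one column band, and by one of the other two otherwise.

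\emph{Selection.} Select each piece of $\mathcal X$ independently with probability $1/(4k)$. A \emph{zone} of a selected piece $X$ is a maximal interval of lines whose first and last lines have a 1 in $X$, and which has no 1 in any other selected piece. Zones of one piece are disjoint by maximality. Zones of different pieces are also disjoint, since otherwise one would contain an end line of the other.

The algorithm partitions the columns of each selected piece into its strips, and each zone of $X$ according to $\mathcal P_X$. All other lines and columns are left alone. This contraction is valid. Two ones of the same line cannot collide, by the definition of a piece. Two colliding ones of different lines would lie in a zone of some $X$. Their column strip would then be a strip of $X$ or a single column, contradicting the choice of $\mathcal P_X$.

\emph{Density.} A piece that meets a band contains the first column of that band or of the next one. So each band meets at most two pieces of $\mathcal X$. Take a pair counted in the value of $X\in\mathcal X$. Its span has ones in at most $4k$ pieces, including $X$. With probability at least
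\[
\frac1{4k}\Big(1-\frac1{4k}\Big)^{4k-1}\ge\frac1{4ek},
\]
$X$ is the only one of them to be selected. In that event the span lies in a zone of $X$, and the two ones are neighbors in the output. The expected number of such events is at least $d^*/(48ek)\ge d^*/(131k)$. Their probabilities are explicit products, so the method of conditional expectations makes the selection deterministic. \qed
\end{proof}

\section{Conclusion}

On $k$-free matrices, the guarantee obtained from maximal solutions is exponential in a power of $k$. It must remain so for algorithms polynomial in $k$, unless NP $\subseteq$ BPP. For fixed $k$, it can be lowered to $O(k)$, and for large $k$ not to $k^{1-\varepsilon}$ unless P = NP.

Two gaps remain. We do not know whether the ratio $o(k)$ can be reached for fixed $k$. Also, a matrix avoiding an $m\times m$ permutation pattern is $m$-free, while all $k$-free matrices avoid one fixed pattern of size $k^2$ \cite[Lemma 4]{Fox}. If P $\neq$ NP, the threshold for the hardest pattern of size $m$ therefore lies between $m^{1/2-o(1)}$ and $O(m)$. Its exponent is open.

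\begin{thebibliography}{99}

\bibitem{AFWZ}
Alon, N., Feige, U., Wigderson, A., Zuckerman, D.:
Derandomized graph products.
Computational Complexity \textbf{5} (1995) 60--75

\bibitem{AVKK}
Alon, N., Fernandez de la Vega, W., Kannan, R., Karpinski, M.:
Random sampling and approximation of MAX-CSPs.
J. Comput. Syst. Sci. \textbf{67} (2003) 212--243

\bibitem{BKO}
Berendsohn, B.A., Kozma, L., Opler, M.:
Optimization with pattern-avoiding input.
In: STOC (2024). arXiv:2310.04236

\bibitem{BDD}
Bonnet, \'E., Dumas, M., Duron, J.:
Independent set hardness in graphs of bounded twin-width and low-radius merge-width.
arXiv:2607.00244 (2026)

\bibitem{TW2}
Bonnet, \'E., Geniet, C., Kim, E.J., Thomass\'e, S., Watrigant, R.:
Twin-width II: small classes.
In: SODA (2021)

\bibitem{Dinur}
Dinur, I.:
The PCP theorem by gap amplification.
J. ACM \textbf{54}(3) (2007) Article 12

\bibitem{FGLSS}
Feige, U., Goldwasser, S., Lov\'asz, L., Safra, S., Szegedy, M.:
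Interactive proofs and the hardness of approximating cliques.
J. ACM \textbf{43} (1996) 268--292

\bibitem{FJ}
Feige, U., Jozeph, S.:
Universal factor graphs.
In: ICALP (2012). arXiv:1204.6484

\bibitem{Fox}
Fox, J.:
Stanley--Wilf limits are typically exponential.
arXiv:1310.8378 (2013)

\bibitem{HW}
H{\aa}stad, J., Wigderson, A.:
Simple analysis of graph tests for linearity and PCP.
Random Structures and Algorithms \textbf{22} (2003) 139--160

\bibitem{LT}
Ledoux, M., Talagrand, M.:
Probability in Banach Spaces.
Springer (1991)

\bibitem{MT}
Marcus, A., Tardos, G.:
Excluded permutation matrices and the Stanley--Wilf conjecture.
J. Combin. Theory Ser. A \textbf{107} (2004) 153--160

\bibitem{Raz}
Raz, R.:
A parallel repetition theorem.
SIAM J. Comput. \textbf{27} (1998) 763--803

\bibitem{RVW}
Reingold, O., Vadhan, S., Wigderson, A.:
Entropy waves, the zig-zag graph product, and new constant-degree expanders.
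Annals of Mathematics \textbf{155} (2002) 157--187

\bibitem{RSW}
Rozenman, E., Shalev, A., Wigderson, A.:
Iterative construction of Cayley expander graphs.
Theory of Computing \textbf{2} (2006) 91--120

\bibitem{ST}
Samorodnitsky, A., Trevisan, L.:
A PCP characterization of NP with optimal amortized query complexity.
In: STOC (2000) 191--199

\bibitem{Trev}
Trevisan, L.:
Non-approximability results for optimization problems on bounded degree instances.
In: STOC (2001) 453--461

\bibitem{WP}
Watel, D., Poirion, P.-L.:
The Maximum Matrix Contraction problem.
In: ISCO (2016). arXiv:2306.01349

\bibitem{WPapp}
Watel, D., Poirion, P.-L.:
The Maximum Matrix Contraction problem: Appendix.
Technical Report CEDRIC-16-3645, CNAM (2016)

\bibitem{Zuck}
Zuckerman, D.:
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
Theory of Computing \textbf{3} (2007) 103--128

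\end{thebibliography}
\end{document}
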